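# Existence of Hölder Subgradients for Marginal Functions: A Variational Principle and Its Converse

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when marginal functions on a Banach space $X$ must have Hölder subgradients of a given order $s\in(0,1]$. If every concave Lipschitz marginal function on $X$ has such a subgradient at one point, then $X$ has an equivalent norm with modulus of smoothness of power type $1+s$. This is the converse of the Borwein–Preiss density theorem, and it holds in every Banach space. More generally, consider the functions whose slopes lie in a given closed, bounded, convex, symmetric set $K\subset X^*$. Suppose that the unit ball of $X$ is complete in the seminorm generated by $K$, as it is whenever $X$ is reflexive. Then all these functions have Hölder subgradients of order $s$ on a dense set if and only if $K$ carries a Lipschitz function that is uniformly convex of power $1+1/s$. Without completeness, the same criterion gives the supremum of the admissible orders. We apply the results to the stability of lower-level solutions in bilevel programs where the leader sets prices, and we compute the orders in several spaces.

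**Keywords:** Variational analysis, marginal functions, Hölder subgradients, smooth variational principles, renorming, bilevel programming

**Mathematics Subject Classification:** Primary 49J52, 46B03; Secondary 49J53, 90C31

## 1 Introduction

The aim of this paper is to find the exact scope of the Hölder subdifferential as a tool for studying marginal functions in infinite dimensions.

In a *bilevel program*, a leader chooses $x$ in a Banach space $X$, and a follower responds by minimizing $\varphi(x,\cdot)$ over a set $G(x)$. Write $S(x)$ for the set of optimal responses. The value function approach describes this set through the *marginal function*
$$\mu(x):=\inf\{\varphi(x,y)\mid y\in G(x)\}.\tag{1.1}$$
A functional $u\in X^*$ is a *Hölder subgradient of order* $s\in(0,1]$ of a function $f$ at $x$ if, for some $C\ge0$ and all small $h$,
$$f(x+h)\ge f(x)+\langle u,h\rangle-C\|h\|^{1+s}.\tag{1.2}$$
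For $s=1$ these are the proximal subgradients.

Working in reflexive spaces, Mordukhovich, Nam and Phan [16, Section 7] estimate the Hölder subgradients of (1.1) from above and prove a difference rule for them. The rule requires the subtracted function to have a subgradient. In bilevel programming that function is a multiple of $\mu$. Accordingly, the optimality conditions in [16, Theorem 7.4] and in the later paper [13] assume that $\mu$ has a Fréchet subgradient. This raises a prior question: *when do marginal functions have Hölder subgradients at all?*

For Fréchet subgradients the answer is classical. They exist densely for all lower semicontinuous (l.s.c.) functions exactly when $X$ is an Asplund space [10], and hence in every reflexive space. For Hölder subgradients, Borwein and Preiss [4] proved density when $X$ has a norm with modulus of smoothness of power type $1+s$. The case of concave functions and $s=1$ goes back to Fabian [9], who used it to characterize Hilbert spaces up to isomorphism; see also [3].

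The classical results in the opposite direction start from a function that is smooth *everywhere*. Norms of power type are obtained from suitably smooth bump functions under the Radon–Nikodým property in [6, 15], and smooth bump functions are obtained from smooth variational principles in [11]. Inequality (1.2), in contrast, gives information at a single point.

We show that this information suffices. It is enough to have it for the price-setting model
$$\mu(x)=\inf\{\langle y,x\rangle+c(y)\mid y\in G\},\qquad G\subset X^*,\tag{1.3}$$
with $G$ compact and convex and $c$ convex. The main results are the following.

1. A Banach space has an equivalent norm with modulus of smoothness of power type $1+s$ if and only if every such function (1.3) has a Hölder subgradient of order $s$ somewhere (Theorem 6.3). Every space that is not superreflexive, including the reflexive ones, carries a $C^1$ function (1.3) with no Hölder subgradient of any positive order at any point.

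2. In applications the leader often acts through an operator, so the slopes of $\mu$ are confined to a closed, bounded, convex, symmetric set $K\subset X^*$. Under a completeness condition that is automatic in reflexive spaces, all functions with slopes in $K$ have Hölder subgradients of order $s$ on a dense set if and only if $K$ carries a *Lipschitz* function that is uniformly convex of power $1+1/s$. The same condition characterizes the fuzzy sum rule and the representation of Clarke subgradients (Theorem 6.1). Without completeness it determines the critical order, which need not be attained.

3. The criterion gives positive results in spaces with no smooth norm. Functions on $L^\infty(0,1)$ that are Lipschitz for some $L^r$ norm with $r<\infty$ have proximal subgradients on a dense set. For functions on $\ell_1$ that are Lipschitz for the $\ell_2$ norm, the best order is exactly $1/2$.

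These are results on the existence and density of subgradients. They do not provide a subgradient at a prescribed solution of a bilevel program.

Section 2 collects preliminaries, with $\|h\|^{1+s}$ replaced by a general modulus. Section 3 introduces the geometric condition and proves the key step, an exchange of quantifiers based on the Knaster–Kuratowski–Mazurkiewicz lemma. Section 4 constructs marginal functions without subgradients, and Section 5 proves the variational principle. The characterizations are in Section 6, and the applications and examples are in Section 7.

## 2 Preliminaries on Subgradients with a Modulus

Throughout, $X\ne\{0\}$ is a real Banach space with closed unit ball $\mathbb B$, and $\mathbb B^*$ is the closed unit ball of $X^*$. We write
$$\Delta_hf(x):=f(x+h)+f(x-h)-2f(x).$$
The Fréchet and Clarke subdifferentials are denoted by $\widehat\partial f$ and $\overline\partial f$. The Clarke directional derivative is denoted by $f^\circ$.

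A *modulus* is a convex function $\omega\colon[0,\infty)\to[0,\infty)$ vanishing exactly at $0$ such that $\omega(t)/t\to0$ as $t\downarrow0$, $\omega(t)/t\to\infty$ as $t\to\infty$, and $\omega(t)/t^2$ is nonincreasing. Then $\omega(t)/t$ is nondecreasing and
$$\omega(\lambda t)\le\lambda^2\omega(t)\quad\text{for }\lambda\ge1.\tag{2.1}$$
The conjugate $\omega^*(\tau):=\sup_{t\ge0}\{t\tau-\omega(t)\}$ is finite, continuous and increasing on $[0,\infty)$, and it vanishes exactly at $0$. For $\omega(t)=t^{1+s}$ it is a multiple of $\tau^q$, where from now on
$$q:=1+1/s.$$

If $f(x)$ is finite, let $\partial_\omega f(x)$ be the set of $u\in X^*$ satisfying (1.2) with $\omega(\|h\|)$ in place of $\|h\|^{1+s}$. By (2.1), this set is the same for all equivalent norms. If $f$ is Lipschitz on $X$, the defining inequality holds for *all* $h$ after $C$ is enlarged.

The Baire category argument in the next lemma is that of Borwein and Noll [3].

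**Lemma 2.1 (smooth points of convex functions).** *For a continuous convex function $\psi\colon X\to\mathbb R$ and $x\in X$, the following are equivalent:*

(a) $\partial_\omega(-\psi)(x)\neq\emptyset$.

(b) $\Delta_h\psi(x)=O(\omega(\|h\|))$ *as* $h\to0$.

(c) *For each $h\in X$, $\Delta_{th}\psi(x)=O(\omega(t))$ as $t\downarrow0$.*

*In this case $\psi$ is Fréchet differentiable at $x$, and*
$$0\le\psi(x+h)-\psi(x)-\langle\nabla\psi(x),h\rangle\le\Delta_h\psi(x)\quad\text{for all }h.\tag{2.2}$$

**Proof.** Adding the subgradient inequalities for $h$ and $-h$ gives (a)$\Rightarrow$(b). Every subgradient of $\psi$ at $x$ in the sense of convex analysis satisfies (2.2). This gives (b)$\Rightarrow$(a) and the last assertion. Clearly (b) implies (c).

If (c) holds, the closed convex symmetric sets
$$\{h\mid\Delta_{th}\psi(x)\le n\omega(t)\text{ for }0<t\le1\},\qquad n\in\mathbb N,$$
cover $X$. One of them therefore contains a ball $r\mathbb B$. Thus $\Delta_h\psi(x)\le n\omega(\|h\|/r)$ for $\|h\|\le r$, and (b) follows from (2.1). △

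When these conditions hold, we call $\psi$ *$\omega$-smooth at $x$*. If in addition $f(x)$ is finite and $f+\psi$ has a local minimum at $x$, then (2.2) gives
$$-\nabla\psi(x)\in\partial_\omega f(x).\tag{2.3}$$
We call $\psi$ *uniformly $\omega$-smooth with constant $C$* if $\Delta_h\psi(x)\le C\omega(\|h\|)$ for all $x$ and $h$. For a nonnegative function of this kind, (2.2) yields
$$\|\nabla\psi(x)\|\le\inf_{t>0}\frac{\psi(x)+C\omega(t)}{t}.\tag{2.4}$$
For fixed $C$, the right-hand side tends to $0$ with $\psi(x)$.

We use the following metric form of the Borwein–Preiss principle [5, Theorem 2.5.2].

**Theorem 2.2 (Borwein–Preiss principle).** *Let $(M,d)$ be a complete metric space. Let $\rho\colon M\times M\to[0,\infty)$ be continuous and zero on the diagonal, and suppose that $\rho(a_n,b_n)\to0$ implies $d(a_n,b_n)\to0$. Let $f\colon M\to\mathbb R\cup\{\infty\}$ be proper, l.s.c. and bounded below. Let $f(z)\le\inf f+\varepsilon$ with $\varepsilon>0$, and let $\delta_0,\delta_1,\ldots>0$. Then there are $y,a_0,a_1,\ldots\in M$ such that $\rho(z,y)\le\varepsilon/\delta_0$ and $f+\sum_n\delta_n\rho(\cdot,a_n)$ attains a finite minimum at $y$.*

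## 3 Rotund Sets of Slopes

**Definition 3.1 (slope sets).** A *slope set* is a nonempty, norm-closed, convex, symmetric set $K\subset\mathbb B^*$. It generates the seminorm
$$|x|_K:=\sup_{u\in K}\langle u,x\rangle\le\|x\|.$$
A function $f\colon X\to\mathbb R$ is *$K$-Lipschitz with constant $L$* if $|f(x)-f(x')|\le L|x-x'|_K$ for all $x,x'$. The slope set is *complete* if every $|\cdot|_K$-Cauchy sequence in $\mathbb B$ has a $|\cdot|_K$-limit in $\mathbb B$.

The inclusion $K\subset\mathbb B^*$ is only a normalization. A function that is $K$-Lipschitz on a subset of $X$ extends to $X$ by McShane's formula, so the results below also apply locally.

For example, suppose that the data in (1.1) depend on $x$ only through $Tx$, where $T$ is a linear operator with $\|T\|\le1$, and that the optimal value is Lipschitz in $Tx$. Then $\mu$ is $K$-Lipschitz, where $K$ is the image of the dual unit ball under $T^*$.

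The slope set $\mathbb B^*$ is always complete. A slope set is also complete if $X=Z^*$ and $K\subset Z$. Indeed, $|\cdot|_K$ is then weak$^*$ l.s.c., so a Cauchy sequence in $\mathbb B$ converges to any of its weak$^*$ cluster points. In particular, *all slope sets are complete when $X$ is reflexive*.

**Definition 3.2 (rotundity).** A slope set $K$ is *$\omega$-rotund* if there are $\gamma>0$ and a function $g\colon K\to\mathbb R$, Lipschitz for the norm of $X^*$, such that
$$\Delta_wg(u)\ge\omega^*(\gamma\|w\|)\quad\text{whenever }u\pm w\in K.\tag{3.1}$$
For $\omega(t)=t^{1+s}$ we say that $K$ is *rotund of order $s$*. Condition (3.1) then reads $\Delta_wg(u)\ge\alpha\|w\|^q$ for some $\alpha>0$.

Sets carrying *bounded* uniformly convex functions are well studied; see [17, 18]. Example 7.4 shows that boundedness in place of the Lipschitz condition would give the wrong order for our problem.

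The next theorem is the key step. If every finite lower-level problem has *some* response that a bounded price makes stable, then a single cost function satisfies the corresponding convexity inequality at *every* response. The proof uses the Knaster–Kuratowski–Mazurkiewicz lemma [14] in a way familiar from markets with indivisible goods [12].

**Theorem 3.3 (exchange of quantifiers).** *Let $K$ be a slope set, let $R>0$, and let $\delta\colon[0,\infty)\to[0,\infty)$. Suppose that for every nonempty finite set $A\subset K$ and every $c\colon A\to\mathbb R$ there are $x\in R\mathbb B$ and $u\in A$ with*
$$\langle v,x\rangle+c(v)\ge\langle u,x\rangle+c(u)+\delta(\|v-u\|)\quad\text{for all }v\in A.\tag{3.2}$$
*Then there is an $R$-Lipschitz function $g\colon K\to\mathbb R$ such that $\Delta_wg(u)\ge2\delta(\|w\|)$ whenever $u\pm w\in K$.*

**Proof.** Fix a finite set $A\subset K$ containing $0$. Inequality (3.2) implies
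$$c(u)\le c(v)+R\|v-u\|\quad(v\in A),\qquad\quad\Delta_wc(u)\ge2\delta(\|w\|)\quad(u\pm w\in A).\tag{3.3}$$
Let $\Sigma$ be the simplex of probability vectors $\lambda=(\lambda_v)_{v\in A}$, and fix $M>2R|A|$. For $u\in A$, let $E_u$ be the set of $\lambda\in\Sigma$ for which the function $c(v):=-M\lambda_v$ satisfies (3.3) at $u$.

The sets $E_u$ are closed, and they cover $\Sigma$ by hypothesis. If $\lambda\in E_u$, the first part of (3.3) gives
$$\lambda_u\ge\max_v\lambda_v-\frac{2R}M\ge\frac1{|A|}-\frac{2R}M>0.$$
Hence, for each $A'\subset A$, the face of $\Sigma$ spanned by $A'$ is covered by the sets $E_u$ with $u\in A'$. By the Knaster–Kuratowski–Mazurkiewicz lemma, all the sets $E_u$ have a common point. The corresponding function $c$ satisfies (3.3) at every $u\in A$. After subtracting $c(0)$, it takes values in $[-R,R]$.

Consequently, the functions in the compact product $[-R,R]^K$ whose restrictions to $A$ satisfy (3.3) at every $u\in A$ form a nonempty closed set. These sets decrease as $A$ grows. Any function $g$ in their intersection has the required properties. △

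## 4 Marginal Functions without Hölder Subgradients

We call (1.3) an *elementary marginal function over $K$* if $G\subset K$ is nonempty, norm-compact and convex, and $c\colon G\to\mathbb R$ is bounded, convex and l.s.c. Such a function is concave and $K$-Lipschitz. The next theorem shows that it can fail to have Hölder subgradients even when the follower's response is unique and continuous.

**Theorem 4.1 (failure of subdifferentiability at every point).** *Let $K$ be a slope set in an arbitrary Banach space. Let $\omega_1,\omega_2,\ldots$ be moduli such that $K$ is not $\omega_j$-rotund for any $j$. Then there is an elementary marginal function $\mu$ over $K$, with $0\le c\le6$, such that:*

(i) *$\mu$ has a uniformly continuous Fréchet derivative, and $S(x)=\{\nabla\mu(x)\}$ for all $x$;*

(ii) *$\partial_{\omega_j}\mu(x)=\emptyset$ for all $x\in X$ and all $j$.*

**Proof.** We may assume that each modulus occurs infinitely often in the sequence. We construct one function for each $k\ge1$ and then add these functions up.

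Fix $k$ and write $\omega=\omega_k$. Choose $C\ge4^k$ with $\omega^*(2/C)\le1$, and put $\delta(\tau):=\omega^*(\tau/C)$. The conclusion of Theorem 3.3 fails for this $\delta$ and $R=k$. Hence its hypothesis fails for some finite set $A_k\subset K$ and some function $c_k$, which we normalize by $\min c_k=0$.

Put $\ell_u(x):=\langle u,x\rangle+c_k(u)$ and $m:=\min_{u\in A_k}\ell_u$. For each $x\in k\mathbb B$ there are then $u,v\in A_k$, necessarily distinct, with
$$\ell_u(x)=m(x),\qquad\ell_v(x)<m(x)+\delta(\|v-u\|).\tag{4.1}$$
Since $m(x)\le k$, both $c_k(u)$ and $c_k(v)$ are at most $2k+1$. We may thus discard all points of larger cost and assume that $0\le c_k\le2k+1$.

Let $d$ be the least distance between distinct points of $A_k$. The bounds $m(x+h)\le\ell_v(x+h)$ and $m(x-h)\le\ell_u(x-h)$, together with (4.1), give
$$-\Delta_hm(x)\ge\langle u-v,h\rangle-\delta(\|v-u\|).$$
Since $\sup_h\{\langle u-v,h\rangle-C\omega(\|h\|)\}=C\delta(\|v-u\|)$, it follows that
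$$\sup_h\{-\Delta_hm(x)-C\omega(\|h\|)\}\ge\delta(d)>0\quad\text{for all }x\in k\mathbb B.\tag{4.2}$$

Choose $\varepsilon>0$ with $2\varepsilon\log|A_k|<\min\{1,\delta(d)\}$, and define
$$\mu_k(x):=-\varepsilon\log\Big(\frac1{|A_k|}\sum_{u\in A_k}e^{-\ell_u(x)/\varepsilon}\Big).$$
This function is concave, its derivative is Lipschitz with values in $\operatorname{co}A_k$, and $m\le\mu_k\le m+\varepsilon\log|A_k|$. In particular,
$$0\le\mu_k(0)\le1,\qquad\mu_k(x)\le\langle y,x\rangle+2k+2\quad(x\in X,\ y\in\operatorname{co}A_k).\tag{4.3}$$
By (4.2),
$$\text{for each }x\in k\mathbb B\text{ there is }h\ne0\text{ with }-\Delta_h\mu_k(x)>4^k\omega_k(\|h\|).\tag{4.4}$$

Now let
$$\mu:=\sum_{k\ge1}2^{-k}\mu_k,\qquad G:=\Big\{\sum_{k\ge1}2^{-k}y_k\ \Big|\ y_k\in\operatorname{co}A_k\Big\},\qquad c(y):=\sup_{x}\{\mu(x)-\langle y,x\rangle\}.$$
The set $G$ is a compact convex subset of $K$. The series of derivatives converges uniformly, so $\nabla\mu$ is uniformly continuous with values in $G$. The function $c$ is convex and l.s.c., and (4.3) gives $0\le c\le\sum_k2^{-k}(2k+2)=6$ on $G$.

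We have $\langle y,x\rangle+c(y)\ge\mu(x)$, with equality exactly when $y$ is a supergradient of the concave function $\mu$ at $x$, that is, when $y=\nabla\mu(x)$. This proves (1.3) and (i).

Suppose that $\partial_{\omega_j}\mu(x)\ne\emptyset$. Then $-\Delta_h\mu(x)\le C'\omega_j(\|h\|)$ for some $C'$ and all $h$. Since all the summands are concave, $-\Delta_h\mu(x)\ge-2^{-k}\Delta_h\mu_k(x)$ for every $k$. By (4.4), $C'>2^k$ for all $k\ge\|x\|$ with $\omega_k=\omega_j$. There are infinitely many such $k$, a contradiction. △

## 5 A Smooth Variational Principle for Prescribed Slopes

The usual smooth variational principles confine a minimizer to a ball by a penalty that grows with the norm. Smooth penalties of this kind do not exist in $\ell_1$ or $L^\infty$. For $K$-Lipschitz functions, identity (5.1) below takes their place. The smoothness assertion in the next lemma is the standard duality between convexity and smoothness [1].

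**Lemma 5.1 (smooth penalty).** *If $K$ is an $\omega$-rotund slope set, there is a convex, even, uniformly $\omega$-smooth function $\Phi\colon X\to[0,\infty)$ that is $K$-Lipschitz with constant $1$, vanishes at $0$, and satisfies*
$$\Phi(x)=\inf_{z\in\mathbb B}\{\Phi(z)+|x-z|_K\}\quad\text{for all }x\in X.\tag{5.1}$$

**Proof.** The function $g$ in (3.1) is continuous and midpoint convex, hence convex. Replace it by a small multiple of $g(u)+g(-u)-2g(0)$. Then $g$ is even, nonnegative and $1$-Lipschitz, with $g(0)=0$ and $\Delta_wg(u)\ge\alpha\omega^*(\gamma\|w\|)$ for some $\alpha>0$. Define
$$\Phi(x):=\sup_{u\in K}\{\langle u,x\rangle-g(u)\},\qquad x\in X^{**}.$$
This function is convex, even and nonnegative. It vanishes at $0$ and is $1$-Lipschitz for $|\cdot|_K$ on $X^{**}$.

Write two arbitrary points of $K$ as $u+w$ and $u-w$. Then
$$\langle u+w,x+h\rangle-g(u+w)+\langle u-w,x-h\rangle-g(u-w)\le2\Phi(x)+2\|w\|\|h\|-\alpha\omega^*(\gamma\|w\|).$$
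Young's inequality now gives $\Delta_h\Phi(x)\le\alpha\,\omega\big(2\|h\|/(\alpha\gamma)\big)$, so $\Phi$ is uniformly $\omega$-smooth.

The inequality "$\le$" in (5.1) follows from the Lipschitz property. For the reverse inequality, fix $x\in X$. Extend $g$ to the convex $1$-Lipschitz function $\tilde g(v):=\inf_{u\in K}\{g(u)+\|v-u\|\}$ on $X^*$. On $K$ we have $\tilde g\ge\langle\cdot,x\rangle-\Phi(x)$. The Hahn–Banach sandwich theorem gives $z\in X^{**}$ and $\beta\in\mathbb R$ with
$$\tilde g\ge\langle\cdot,z\rangle-\beta\ \text{ on }X^*,\qquad\langle\cdot,z\rangle-\beta\ge\langle\cdot,x\rangle-\Phi(x)\ \text{ on }K.$$
The first inequality yields $\|z\|\le1$ and $\Phi(z)\le\beta$. The second yields $|x-z|_K\le\Phi(x)-\beta$. Thus $\Phi(z)+|x-z|_K\le\Phi(x)$. It remains to approximate $z$ by points of $\mathbb B$ in the seminorm $|\cdot|_K$.

We claim that $K$ is weakly compact. Let $K_1\supset K_2\supset\cdots$ be nonempty closed convex subsets of $K$, and choose $u_n\in K_n$ with $g(u_n)\le\inf_{K_n}g+1/n$. These infima increase to a finite limit. Hence, for $m\ge n\to\infty$,
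$$\alpha\omega^*(\gamma\|u_m-u_n\|/2)\le g(u_m)+g(u_n)-2\inf_{K_n}g\to0.$$
So $(u_n)$ converges to a point of $\bigcap_nK_n$, and the claim follows from Šmulian's criterion [8, V.6.2].

The seminorm $|\cdot|_K$ is therefore continuous in the Mackey topology $\tau(X^{**},X^*)$. Convex sets have the same closure in this topology as in the weak$^*$ topology. Goldstine's theorem thus provides the required approximation. △

For $r>0$, put $\Phi_r(x):=r\Phi(x/r)$. This function has the properties in Lemma 5.1, with $r\mathbb B$ in place of $\mathbb B$. In particular, $\Phi_r(x)\ge|x|_K-r$. If $f$ is $K$-Lipschitz with constant $L$, then (5.1) gives
$$\inf_X\,(f+L\Phi_r)=\inf_{r\mathbb B}\,(f+L\Phi_r).\tag{5.2}$$

In the next theorem $X^m$ carries the maximum norm, and "$K$-Lipschitz" refers to the seminorm $\sum_i|x_i|_K$.

**Theorem 5.2 (variational principle for prescribed slopes).** *Let $K$ be a complete $\omega$-rotund slope set. Let $f\colon X^m\to\mathbb R$ be $K$-Lipschitz with constant $L$, and let $\eta,r_1,\ldots,r_m>0$. Then there is a convex, uniformly $\omega$-smooth function $\theta\colon X^m\to\mathbb R$, $K$-Lipschitz with constant $\eta$, such that*
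$$f(x)+(L+\eta)\sum_{i=1}^m\Phi_{r_i}(x_i)+\theta(x)\tag{5.3}$$
*attains its minimum over $X^m$ at a point of $r_1\mathbb B\times\cdots\times r_m\mathbb B$.*

**Proof.** Choose numbers $b_j>0$ with $\sum_jb_j\le1$ so small that $\rho_0:=\sum_{j\ge1}b_j\Phi_{1/j}$ is uniformly $\omega$-smooth. This function is convex, nonnegative and $K$-Lipschitz with constant $1$, and $\rho_0(0)=0$. Moreover, $\rho_0(x)\le b_j/j$ implies $|x|_K\le2/j$.

Let $M$ be the product of the balls, with distance $\sum_i|x_i-x_i'|_K$ and with points at distance zero identified. It is a complete metric space, on which all $K$-Lipschitz functions are well defined, bounded and continuous. Apply Theorem 2.2 on $M$ to the first two terms of (5.3), with
$$\rho(x,x'):=\sum_i\rho_0(x_i-x_i'),\qquad\sum_n\delta_n=\eta.$$
The resulting function $\theta:=\sum_n\delta_n\rho(\cdot,a_n)$ is defined on all of $X^m$ and has the stated properties. The function (5.3) attains its minimum over the product of the balls. Since $f+\theta$ is $K$-Lipschitz with constant $L+\eta$, applying (5.2) in each variable in turn shows that this minimum is global. △

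Without completeness we obtain subgradients with an arbitrarily small loss in the modulus.

**Theorem 5.3 (density without completeness).** *Let $K$ be an $\omega$-rotund slope set in an arbitrary Banach space. Let $\tilde\omega$ be a modulus with $\omega(t)/\tilde\omega(t)\to0$ as $t\downarrow0$. Then, for every $K$-Lipschitz function $f$, the set $\{x\mid\partial_{\tilde\omega}f(x)\ne\emptyset\}$ is dense in $X$.*

**Proof.** We may assume that $f$ has constant $1$. Fix $x_0\in X$ and $r>0$, and put $r_k:=2^{-k-1}r$ for $k\ge0$. Let $B_k$ be a smoothness constant of $2^k\Phi_{r_k}$. Choose $t_k\downarrow0$ and then $0<\eta_k\le\tilde\omega(t_{k+1})$ so that, for all $k\ge1$,
$$\sum_{j<k}B_j\,\omega(t)\le\tilde\omega(t)\quad(t\le t_k),\qquad\inf_{t>0}\frac{\eta_k+B_k\omega(t)}t\le2^{-k}\frac{\tilde\omega(t_{k+1})}{t_{k+1}}.\tag{5.4}$$

Starting from $f_0:=f$, define recursively $\Psi_k:=2^k\Phi_{r_k}(\cdot-x_k)$ and $f_{k+1}:=f_k+\Psi_k$. The function $f_k$ is $K$-Lipschitz with constant $2^k$. By (5.2) we can choose $x_{k+1}\in x_k+r_k\mathbb B$ with
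$$f_{k+1}(x_{k+1})\le\min\{f_{k+1}(x_k),\ \inf_Xf_{k+1}+\eta_{k+1}\}.$$
The points $x_k$ converge in norm to some $\bar x\in x_0+r\mathbb B$.

Since $f_{k+1}(x_k)=f_k(x_k)$, we have $f_k(x_j)\le f_j(x_j)\le f_k(x_k)$ for $j\ge k$. Passing to the limit gives, for $k\ge1$,
$$f_k(\bar x)\le f_{k+1}(\bar x)\le f_k(x_k)\le\inf_Xf_k+\eta_k.\tag{5.5}$$
In particular, $\Psi_k(\bar x)\le\eta_k$. By (2.4) and (5.4), the gradients $v_k:=\nabla\Psi_k(\bar x)$ satisfy $\|v_k\|\le2^{-k}\tilde\omega(t_{k+1})/t_{k+1}$ for $k\ge1$.

Put $u:=-\sum_{k\ge0}v_k$. If $t_{k+1}<\|h\|\le t_k$ with $k\ge1$, then (5.5) and (2.2) yield
$$f(\bar x+h)-f(\bar x)-\langle u,h\rangle\ge-\eta_k-\|h\|\sum_{j\ge k}\|v_j\|-\sum_{j<k}B_j\,\omega(\|h\|)\ge-3\tilde\omega(\|h\|).$$
The last step uses (5.4) and the monotonicity of $\tilde\omega(t)/t$. Hence $u\in\partial_{\tilde\omega}f(\bar x)$. △

## 6 Characterizations of Hölder Subdifferentiability

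We now combine the two directions.

**Theorem 6.1 (characterization for prescribed slopes).** *For a complete slope set $K$ and a modulus $\omega$, the following are equivalent:*

(i) *$K$ is $\omega$-rotund.*

(ii) *If $f_1,f_2$ are $K$-Lipschitz, $\bar u\in\widehat\partial(f_1+f_2)(\bar x)$ and $\varepsilon>0$, then there are points $x_i$ and subgradients $u_i\in\partial_\omega f_i(x_i)$, $i=1,2$, with $\|x_i-\bar x\|<\varepsilon$ and $\|u_1+u_2-\bar u\|<\varepsilon$.*

(iii) *For every $K$-Lipschitz function $f$, the set $\{x\mid\partial_\omega f(x)\ne\emptyset\}$ is dense in $X$.*

(iv) *For every $K$-Lipschitz function $f$ and every $\bar x\in X$,*
$$\overline\partial f(\bar x)=\bigcap_{\varepsilon>0}\operatorname{cl}^*\operatorname{co}\bigcup_{\|x-\bar x\|<\varepsilon}\partial_\omega f(x).$$

(v) *Every elementary marginal function $\mu$ over $K$ has $\partial_\omega\mu(x)\ne\emptyset$ for at least one $x$.*

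**Proof.** (i)$\Rightarrow$(ii). The functional $\bar u$ is bounded above by the lower directional derivative of $f_1+f_2$, so it is $K$-Lipschitz. Subtracting it from $f_1$ and translating, we may assume that $\bar u=0$, $\bar x=0$ and $f_1(0)+f_2(0)=0$. Let $L\ge1$ be a $K$-Lipschitz constant of $f(x,z):=f_1(x)+f_2(x+z)$.

Given $\eta\in(0,1)$, choose $0<r<\varepsilon/2$ such that $f_1+f_2\ge-\eta r$ on $r\mathbb B$. Apply Theorem 5.2 with radii $r$ and $\eta r$. Let $(x,z)$ be the minimizer, and let $\Psi$ be the sum of the terms added to $f$ in (5.3). Comparison with the point $(0,0)$ gives
$$(L+\eta)\Phi_r(x)\le-f(x,z)+\theta(0,0)-\theta(x,z)\le(L+3)\eta r.$$
Thus $\Phi(x/r)\le4\eta$. By (2.4), $\nabla\Phi_r(x)=\nabla\Phi(x/r)$ tends to $0$ with $\eta$, independently of $r$.

The pair $(x_1,x_2):=(x,x+z)$ minimizes $f_1(x_1')+f_2(x_2')+\Psi(x_1',x_2'-x_1')$ over $(x_1',x_2')$. By (2.3),
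$$u_1:=\nabla_z\Psi(x,z)-\nabla_x\Psi(x,z)\in\partial_\omega f_1(x_1),\qquad u_2:=-\nabla_z\Psi(x,z)\in\partial_\omega f_2(x_2).$$
Finally, $\|u_1+u_2\|\le(L+1)\|\nabla\Phi_r(x)\|+\eta$, which is less than $\varepsilon$ for small $\eta$.

(ii)$\Rightarrow$(iii). Take $f_1=f$, $f_2=-f$ and $\bar u=0$.

(iii)$\Rightarrow$(iv). The inclusion "$\supset$" follows from $\partial_\omega f\subset\overline\partial f$ and the upper semicontinuity of $f^\circ(\cdot\,;h)$. For the other inclusion, fix $\varepsilon>0$, $h\in X$ and $b<f^\circ(\bar x;h)$. By separation, it suffices to find $u\in\partial_\omega f(x)$ with $\|x-\bar x\|<\varepsilon$ and $\langle u,h\rangle\ge b$.

Choose $z_0$ and $\tau>0$ such that the segment $[z_0,z_0+\tau h]$ lies in the open $\varepsilon$-ball about $\bar x$ and $f(z_0+\tau h)-f(z_0)>b\tau$. The marginal function
$$m(z):=\min_{0\le t\le\tau}\{f(z+th)-bt\}$$
is $K$-Lipschitz. By (iii), there is $u\in\partial_\omega m(z)$ at a point $z$ so close to $z_0$ that both properties of $z_0$ persist. The minimum defining $m(z)$ is then attained at some $t<\tau$, and $u\in\partial_\omega f(z+th)$. For small $\sigma>0$ we have $m(z-\sigma h)\le m(z)-b\sigma$. Hence $\langle u,h\rangle\ge b$.

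(iv)$\Rightarrow$(v) holds because $\overline\partial\mu(\bar x)\ne\emptyset$, and (v)$\Rightarrow$(i) is Theorem 4.1. △

**Corollary 6.2 (critical order).** *For any slope set $K$ in any Banach space, the sets of $s\in(0,1]$ for which* (i), (iii) *and* (v) *respectively hold with $\omega(t)=t^{1+s}$ have the same supremum, where $\sup\emptyset:=0$.*

**Proof.** The implications (iii)$\Rightarrow$(v)$\Rightarrow$(i) do not need completeness. By Theorem 5.3, (i) for $s$ implies (iii) for every smaller positive order. △

Taking $K=\mathbb B^*$ leads to the converse of the Borwein–Preiss theorem. The implication (a)$\Rightarrow$(b) below is due to them for power moduli [4]. The passage from a function to a norm through a level set is standard; compare [2].

**Theorem 6.3 (characterization of the space).** *For every Banach space $X\neq\{0\}$ and every modulus $\omega$, the following are equivalent:*

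(a) *There are an equivalent norm $N$ and a constant $C$ such that $\Delta_hN(x)\le C\omega(N(h))$ for all $h$ and all $x$ with $N(x)=1$.*

(b) *For every proper l.s.c. function $f\colon X\to\mathbb R\cup\{\infty\}$, the set $\{x\mid\partial_\omega f(x)\ne\emptyset\}$ is dense in $\operatorname{dom}f$.*

(c) *Every elementary marginal function $\mu$ over $\mathbb B^*$ has $\partial_\omega\mu(x)\neq\emptyset$ for at least one $x$.*

(d) *Every equivalent norm on $X$ is $\omega$-smooth at some point.*

(e) *$\mathbb B^*$ is $\omega$-rotund.*

**Proof.** (a)$\Rightarrow$(b). Let $n:=N(x)\in(0,1]$ and $t:=N(h)\le1$. By homogeneity and (2.1),
$$\Delta_h(N^2)(x)\le2t^2+2n\,\Delta_hN(x)\le2t^2+2Cn^2\omega(t/n)\le C'\omega(t).\tag{6.1}$$
The final bound also holds at $x=0$.

Given $z\in\operatorname{dom}f$, take $r\le1/2$ so small that $f$ is bounded below on $M:=\{x\mid N(x-z)\le r\}$. Apply Theorem 2.2 on $M$ with $\rho(x,x')=N(x-x')^2$ and summable weights. If $\delta_0$ is large enough, the minimizer $y$ is interior to $M$. By (6.1), the perturbation is $\omega$-smooth at $y$. Hence $\partial_\omega f(y)\ne\emptyset$ by (2.3).

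Condition (b) implies (c), and it implies (d) by Lemma 2.1. Theorem 4.1 gives (c)$\Rightarrow$(e).

(e)$\Rightarrow$(a). Let $\Phi$ be given by Lemma 5.1, with smoothness constant $C$. Then $\|x\|-1\le\Phi(x)\le\|x\|$. The Minkowski functional $N$ of $\{\Phi\le1\}$ is therefore an equivalent norm, and $N\le\max\{1,\Phi\}$ by convexity.

Let $N(x)=1$ and $u:=\nabla\Phi(x)$. Then $\|x\|\le2$, $\|u\|\le1$ and $\langle u,x\rangle\ge\Phi(x)=1$. So every $h$ can be written as $ax+h_0$ with $\langle u,h_0\rangle=0$, $|a|\le\|h\|$ and $\|h_0\|\le3\|h\|$. For $\|h\|\le1/2$, (2.2) gives
$$N(x\pm h)=(1\pm a)\,N\Big(x\pm\frac{h_0}{1\pm a}\Big)\le(1\pm a)\big(1+C\omega(6\|h\|)\big).$$
Adding the two inequalities proves (a) for these $h$. For larger $h$, use $\Delta_hN(x)\le2N(h)$.

(d)$\Rightarrow$(a). Suppose that (a) fails, and identify $X$ with $H\times\mathbb R$, where $H$ is a closed hyperplane. If $H$ had a norm $N$ as in (a), then $\widetilde N(x,t):=(N(x)^2+t^2)^{1/2}$ would satisfy (a) on $X$. This follows from (6.1) and from the inequality $\Delta_h\widetilde N\le\frac12\Delta_h(\widetilde N^2)$ on the unit sphere of $\widetilde N$. Thus $H$ fails (a), and hence it fails (e).

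Let $\mu$, $G$ and $c$ be given by Theorem 4.1 on $H$, and define
$$P(x,t):=\|x\|+\sup_{y,y'\in G}\big\{\langle y'-y,x\rangle+(13-c(y)-c(y'))\,|t|\big\}.$$
Since $0\le c\le6$, this is an equivalent norm on $X$. It satisfies $P(x,t)\ge P(x,0)+|t|$, so it is not $\omega$-smooth at any point with $t=0$. Moreover,
$$P(x,1)=\|x\|+13-\mu(x)-\mu(-x)$$
is a sum of convex functions, one of which is nowhere $\omega$-smooth. By homogeneity, $P$ is not $\omega$-smooth at any point with $t\ne0$ either. So (d) fails. △

**Corollary 6.4 (superreflexivity and second-order expansions).**

(i) *$X$ is superreflexive if and only if every concave Lipschitz function on $X$ has a Hölder subgradient of some positive order at some point. If $X$ is not superreflexive, then for every sequence of moduli $\omega_j$ there is a $C^1$ elementary marginal function $\mu$ with $\partial_{\omega_j}\mu\equiv\emptyset$ for all $j$.*

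(ii) *Suppose that every continuous convex function on $X$ has a point at which it admits a second-order Taylor expansion along each line. Then $X$ has an equivalent norm with modulus of smoothness of power type $2$.*

**Proof.** A space satisfying (a) has a uniformly smooth norm and is therefore superreflexive [7]. Hence the second assertion of (i) follows from Theorems 6.3 and 4.1. Taking $\omega_j(t)=t^{1+1/j}$ gives the "if" part of the first assertion. Conversely, a superreflexive space satisfies (a) with a power modulus by Pisier's theorem [17]. Assertion (ii) follows from Lemma 2.1(c) and Theorem 6.3 with $\omega(t)=t^2$. △

**Remark 6.5 (comparison with known results).** Reflexivity, the standing assumption of [16], is enough for the fuzzy calculus of Fréchet subgradients. It is not enough for any positive order. Corollary 6.4(i) applies, for instance, to the reflexive space $(\sum_n\ell_1^n)_{\ell_2}$. On that space there is a $C^1$ marginal function with a single-valued continuous solution map for which, at every point and every order $s>0$, the set estimated in [16, Theorem 7.1] is empty and the hypothesis of the difference rule [16, Corollary 7.2] fails.

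A smooth norm is not enough either. The same corollary applies to $c_0$, which has an equivalent $C^\infty$ norm [7]. The proof of Theorem 6.3 needs no Radon–Nikodým assumption of the kind used in [6, 15].

For $s=1$, the recent preprint [19] gives characterizations in terms of Lipschitz smooth points and proximal subgradients. We have seen only part of it and cannot exclude an overlap with the case $\omega(t)=t^2$ of Theorem 6.3 and with Corollary 6.4(ii).

## 7 Stable Lower-Level Solutions and Sharp Orders

For the price-setting model, Theorem 6.1 decides whether the leader can always find a price at which the follower's response is Hölder stable. Inequality (7.1) below is an analogue, of power $q$ and at a fixed price, of the weak sharp minimum condition in [16, Section 4].

**Theorem 7.1 (stability of the follower's response).** *Let $K$ be a complete slope set, and let $s\in(0,1]$.*

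(i) *Suppose that $K$ is rotund of order $s$. In* (1.3), *let $G\subset K$ be nonempty and closed, and let $c\colon G\to\mathbb R$ be l.s.c. and bounded below; no convexity is assumed. Then for every $\bar x$ in a dense subset of $X$ there are $\bar y\in S(\bar x)$ and $\alpha,C>0$ such that*
$$\langle y,\bar x\rangle+c(y)\ge\mu(\bar x)+\alpha\|y-\bar y\|^q\quad\text{for all }y\in G,\tag{7.1}$$
*and every $\varepsilon$-optimal response $y$ to any price $x$, with $\varepsilon\geq 0$, satisfies*
$$\|y-\bar y\|\le C\big(\|x-\bar x\|^s+\varepsilon^{1/q}\big).\tag{7.2}$$

(ii) *If $K$ is not rotund of order $s$, there is a convex problem* (1.3) *with compact $G\subset K$ and a single-valued, uniformly continuous solution map for which neither* (7.1) *nor* (7.2) *holds at any $\bar x$.*

**Proof.** (i) By Theorem 6.1, $\mu$ has a Hölder subgradient $\bar y$ of order $s$ at each point $\bar x$ of a dense set. For $y\in G$ and all $h$,
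$$\langle y,\bar x+h\rangle+c(y)\ge\mu(\bar x+h)\ge\mu(\bar x)+\langle\bar y,h\rangle-C'\|h\|^{1+s}.$$
Optimizing over $h$ gives (7.1). Minimizing sequences therefore converge to $\bar y$, and so $\bar y\in S(\bar x)$. If $y$ is $\varepsilon$-optimal at $x$, comparison with $\bar y$ and (7.1) give
$$\alpha\|y-\bar y\|^q\le\varepsilon+\|y-\bar y\|\,\|x-\bar x\|,$$
which implies (7.2).

(ii) Take the problem from Theorem 4.1. As just shown, (7.1) implies (7.2). With $\varepsilon=0$, (7.2) gives $\|\nabla\mu(x)-\nabla\mu(\bar x)\|\le C\|x-\bar x\|^s$. By the mean value theorem, $\nabla\mu(\bar x)$ would then be a Hölder subgradient of order $s$, which is impossible. △

The following test gives upper bounds on the order.

**Lemma 7.2 (sign test).** *If $K$ is rotund of order $s$, there is $C$ such that*
$$\sum_{i=1}^n\|w_i\|^q\le C\max_{\pm}\Big\|\sum_{i=1}^n\pm w_i\Big\|$$
*whenever all the signed sums on the right belong to $K$.*

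**Proof.** By convexity, all partial signed sums belong to $K$. Starting from $0$, choose the signs one at a time so that the $i$th step increases $g$ by at least $\alpha\|w_i\|^q/2$. The Lipschitz property of $g$ bounds the total increase. △

In the next three examples $X=Z^*$ and $K\subset Z$. Hence $K$ is complete and Theorem 6.1 applies. Primes on exponents denote conjugate exponents.

**Example 7.3 (bounded controls).** *A function on $X=L^\infty(0,1)$ that is Lipschitz for the $L^r$ norm, where $1\le r<\infty$, has proximal subgradients on a set that is dense in the norm of $L^\infty$.*

We may assume that $r>1$. Let $Z=L^1$, and let $K$ be the unit ball of $L^{r'}$. Define $\phi$ by $\phi(0)=\phi'(0)=0$ and $\phi''(t)=(1+|t|)^{-r'}$, and put $g(u):=\int_0^1\phi(u)$. Since $\phi'$ is bounded, $g$ is Lipschitz on $L^1$. For $v\in K$, the Cauchy–Schwarz inequality gives
$$\|w\|_1^2\le\int_0^1\phi''(v)w^2\cdot\int_0^1(1+|v|)^{r'}\le2^{r'}\int_0^1\phi''(v)w^2.$$
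By Taylor's formula, $\Delta_wg(u)\ge2^{-r'}\|w\|_1^2$ whenever $u\pm w\in K$. Thus $K$ is rotund of order $1$. For $r=\infty$, Corollary 6.4 shows that no positive order is available.

**Example 7.4 (sequence spaces).** *Let $1\le p\le r<\infty$ with $r>1$, and let $s\in(0,1]$. All functions on $\ell_p$ that are Lipschitz for the $\ell_r$ norm have Hölder subgradients of order $s$ on a dense set if and only if $s\le p/r'$.*

Here $Z=\ell_{p'}$, or $Z=c_0$ if $p=1$, and $K$ is the unit ball of $\ell_{r'}$. Lemma 7.2 with $w_i=n^{-1/r'}e_i$ gives $n^{1-q/r'}\le Cn^{1/p'-1/r'}$ for all $n$. This forces $s\le p/r'$.

For the converse, put $m:=1+r'/p$, so that $r'\le m\le p'$, and let $g(u):=\sum_i|u_i|^m$. On $K$ the gradient of $g$ has $\ell_p$ norm at most $m$, so $g$ is Lipschitz there. For $m\ge2$, Clarkson's inequality
$$|a+b|^m+|a-b|^m-2|a|^m\ge2|b|^m\tag{7.3}$$
gives $\Delta_wg(u)\ge2\|w\|_m^m$. For $m<2$, Taylor's formula and Hölder's inequality give $\Delta_wg(u)\ge m(m-1)\|w\|_m^2$, because $K$ lies in the unit ball of $\ell_m$. Since $\|w\|_{p'}\le\|w\|_m\le1$, the set $K$ is rotund of order $s$ whenever $q\ge\max\{m,2\}$, as required.

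For $p=1$ and $r=2$ the best order is $1/2$. This is so although the functions factor through a Hilbert space and $K$ carries the bounded function $\|u\|_2^2$, which is uniformly convex of power $2$.

**Example 7.5 (measures).** *Let $X$ be the space of finite signed Borel measures on $Q=[0,1]^d$ with the total variation norm. All functions that are Lipschitz for the bounded-Lipschitz norm have Hölder subgradients of order $s$ on a dense set if $0<s<1/d$. If $1/d<s\le1$, some such function has none.*

Here $Z=C(Q)$, and $K$ consists of the $1$-Lipschitz functions bounded by $1$. Apply Lemma 7.2 to $n^d$ cones of height $1/(2n)$ whose bases have disjoint interiors. This gives $n^{d-q}\le C'/n$, so rotundity requires $s\le1/d$.

Now let $s<1/d$, and fix $0<\beta<q-1-d$. Put $Q_j:=Q\cap2^{-j}\mathbb Z^d$. For $j\ge1$ and $t\in Q_j$, let $\pi_jt$ be a nearest point of $Q_{j-1}$. Define
$$g(u):=\sum_{t\in Q_0}|u(t)|^q+\sum_{j\ge1}2^{j\beta}\sum_{t\in Q_j}|u(t)-u(\pi_jt)|^q.$$
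On $K$, the $j$th term has Lipschitz constant $O(2^{j(\beta+d-q+1)})$, so $g$ is Lipschitz. By (7.3), $\Delta_wg(u)\ge2g(w)$. Summing the bounds $|w(t)-w(\pi_jt)|\le2^{-j\beta/q}g(w)^{1/q}$ along chains of grid points gives $\|w\|_\infty^q\le Cg(w)$. Thus $K$ is rotund of order $s$. We do not decide the endpoint $s=1/d$.

The last example shows that completeness cannot be dropped from Theorem 6.1, so some loss in Theorem 5.3 is unavoidable.

**Example 7.6 (an order that is not attained).** Let $0<s<1$ and $a:=2^s-1$. Let $X$ be the $c_0$-sum of the spaces $\ell_1^{2^n}$, $n\ge1$. The dual norm is $\|u\|=\sum_n\|u_n\|_\infty$. Put
$$K:=\{u\mid\|u_n\|_\infty\le a2^{-ns}\text{ for all }n\},\qquad g(u):=\sum_n2^{-n(1-s)}\|u_n\|_2^2.$$
The function $g$ is $2a$-Lipschitz on $K$, and $\Delta_wg=2g(w)$.

Let $w\in K$ with $\tau:=\|w\|>0$, and let $m$ be the least integer with $2^{-ms}\le\tau/2$. The blocks with $n>m$ contribute at most $\tau/2$ to $\|w\|$. By the Cauchy–Schwarz inequality,
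$$(\tau/2)^2\le g(w)\sum_{n\le m}2^{n(1-s)}\le Cg(w)\,\tau^{-(1-s)/s}.$$
Hence $K$ is rotund of order $s$.

Consider, however, the marginal function
$$\mu(x):=\min_{y\in K}\langle y,x\rangle=-a\sum_n2^{-ns}\|x_n\|_1,$$
and fix $x\in X$. The block $x_n$ has a coordinate of absolute value at most $2^{-n}\|x_n\|_1$. Let $h_n$ point along that coordinate and have length $t_n:=2^{1-n}(\|x_n\|_1+1/n)$. Then $-\Delta_{h_n}\mu(x)\ge a2^{-ns}t_n$. Since $\|x_n\|_1\to0$,
$$\frac{-\Delta_{h_n}\mu(x)}{t_n^{1+s}}\ge a(2^nt_n)^{-s}\to\infty.$$
By Lemma 2.1, $\mu$ has no Hölder subgradient of order $s$ at any point. By Theorem 5.3, it has subgradients of each smaller positive order on a dense set.
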